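# A supreme test for GARCH without a minimal window length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supreme tests for a period of changed GARCH parameters scan the quasi-maximum likelihood estimator (QMLE) over sub-windows of the sample. Richter, Wang and Wu obtained the Gaussian limit of this estimator process for windows containing a fixed fraction of the data, assuming $4+a$ moments of the innovations $\zeta_i$. We admit all windows and give necessary and sufficient conditions for the limit theorem. With weight $(\tau_2-\tau_1)^\chi$, it holds for $\frac12<\chi<1$ if and only if $\mathbb P(|\zeta_0|>t)=o(t^{-4\chi/(2\chi-1)})$, and for $\chi=1$ if and only if $\mathbb E\zeta_0^4<\infty$. For $\chi<1$ this is strictly less than the linearized estimator requires. The characterization extends to general weights up to Lévy's modulus of continuity. We also characterize when a weighted Bahadur representation holds over all windows, and we reduce the remainder from $O_p(\log(n)^3/n)$ to the optimal $O_p(1/n)$. No moment condition is placed on the observations.

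## 1 Introduction

An episode of unusual volatility may last for years or for a few weeks, and its length is rarely known beforehand. A test for such episodes should therefore inspect windows of every length. We study when this is possible in the GARCH$(r,s)$ model
$$X_i=\zeta_i\sigma_i,\qquad \sigma_i^2=\alpha_0+\sum_{j=1}^r\alpha_jX_{i-j}^2+\sum_{j=1}^s\beta_j\sigma_{i-j}^2,\tag{1}$$
with i.i.d. innovations $\zeta_i$.

For a single window, consistency and asymptotic normality of the QMLE under strict stationarity are due to Berkes, Horváth and Kokoszka [1] and Francq and Zakoïan [6]. The work closest to ours is that of Richter, Wang and Wu [12], who treat all windows of length at least $\kappa n$, with $\kappa>0$ fixed. Under $\mathbb E|\zeta_0|^{4+a}<\infty$ they prove a uniform Bahadur representation with remainder $O_p(\log(n)^3/n)$ and a functional limit theorem (Theorems 3.8 and 3.9 therein). Diop and Kengne [4] consider a related statistic, which corresponds to $\chi=1$. Their minimal window length tends to infinity, and their assumptions imply $\mathbb EX_0^4<\infty$, which excludes IGARCH.

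For partial sums, scanning over all windows is well understood. Račkauskas and Suquet [11] found the exact tail condition in Lamperti's Hölderian invariance principle. Dümbgen and Spokoiny [5] and Köhne and Mies [9] work at Lévy's modulus. These results do not carry over to the QMLE by linearization. On short windows the estimator can be far from the true value, and the likelihood is not concave.

We determine exactly when the weighted QMLE process, indexed by all windows, is bounded in probability (Theorem 3.3), has a Bahadur representation (Theorem 3.4), and converges weakly (Theorem 3.5). The last two results contain the two theorems of [12] quoted above. The answer differs from the one for partial sums: the estimator process can converge while its linear term diverges. We therefore bound the likelihood itself.

Exponential bounds for a contrast over shells of the parameter space go back to Ibragimov and Has'minskii [8]; see [3] for exponential likelihood bounds in volatility models. We combine this method with a truncation level that depends on the past volatility and with a lower bound for the information in windows of logarithmic length.

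We use the following notation. The Euclidean norm is $|\cdot|$, the $L^k$ norm is $\|\cdot\|_k$, $\mathcal F_i:=\sigma(\zeta_j:j\le i)$, $\mu_4:=\mathbb E\zeta_0^4$, $\eta_i:=\zeta_i^2-1$ and $L(x):=\log(ex)$. A *window* $I$ is a nonempty set of consecutive integers in $\{1,\dots,n\}$. It has $|I|$ elements, and $\max_I$ runs over all windows. Constants $C,c>0$ depend only on the model and the weight and may change from line to line.

Section 2 describes the test for GARCH(1,1). Section 3 contains the general results, Section 4 concludes, and Section 5 gives the proofs.

## 2 An untrimmed supreme test for GARCH(1,1)

Let $\theta=(\alpha_0,\alpha_1,\beta_1)'$ and $H=(0,1,1)'$. To test constancy of $\theta$ against a temporary increase of $\alpha_1+\beta_1$, one can modify the procedure of [12] as follows.

- **Step 1.** Choose $\chi\in(\frac12,1]$. Compute the full-sample QMLE $\hat\theta_n$ and the matrix $\hat\Sigma_n$ of Section 3.3.
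- **Step 2.** Compute the QMLE $\hat\theta_I$ on each window and put
$$\hat B_n=(H'\hat\Sigma_nH)^{-1/2}\max_I\sqrt n\,(|I|/n)^\chi H'(\hat\theta_I-\hat\theta_n).$$
- **Step 3.** Compare $\hat B_n$ with a quantile of $\sup_{\tau_1<\tau_2}\{B^\circ(\tau_2)-B^\circ(\tau_1)\}/(\tau_2-\tau_1)^{1-\chi}$, where $B^\circ$ is a Brownian bridge.

For $\chi=1$ the test has the nominal asymptotic level whenever $\mu_4<\infty$. A smaller $\chi$ gives more weight to short windows and needs lighter tails. The table lists the critical tail index of $|\zeta_0|$.

| $\chi$ | $5/6$ | $3/4$ | $2/3$ |
|---|---|---|---|
| QMLE process: $4\chi/(2\chi-1)$ | 5 | 6 | 8 |
| its linear term: $4/(2\chi-1)$ | 6 | 8 | 12 |

## 3 An untrimmed supreme test for GARCH$(r,s)$

Let $r,s\ge1$, $d=r+s+1$ and $\theta=(\alpha_0,\dots,\alpha_r,\beta_1,\dots,\beta_s)'$. The data follow (1) with a constant parameter $\theta^*$. The vector
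$$P_i:=(X_i^2,\dots,X_{i-r+1}^2,\sigma_i^2,\dots,\sigma_{i-s+1}^2)'$$
satisfies the usual recursion $P_i=A_iP_{i-1}+A_i^0$. The entries of the matrix $A_i$ and of the vector $A_i^0$ are affine functions of $\zeta_i^2$ with nonnegative coefficients. Put $\mathcal A_\theta(z)=\sum_{j=1}^r\alpha_jz^j$ and $\mathcal B_\theta(z)=1-\sum_{j=1}^s\beta_jz^j$. The following is implied by Assumption 3.1 of [12].

**Assumption 3.1.**

- (A1) $\zeta_0^2$ is nondegenerate and $\mathbb E\zeta_0^2=1$.
- (A2) $\Theta$ is a compact subset of $\{\theta\in[0,\infty)^d:\alpha_0>0,\ \sum_j\beta_j<1\}$, and $\theta^*\in\operatorname{int}(\Theta)$. The top Lyapunov exponent of $(A_i)$ is negative.
- (A3) $\mathcal A_{\theta^*}$ and $\mathcal B_{\theta^*}$ have no common root.

Then (1) has a unique strictly stationary solution, which is ergodic and $(\mathcal F_i)$-adapted [2]. Moreover, there are $q\in(0,1]$ and $\rho_0\in(0,1)$ with
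$$\mathbb E|P_0|^q<\infty,\qquad \mathbb E|A_l\cdots A_1|^q\le C\rho_0^l.\tag{2}$$
See [1, Lemma 2.3] and the proof of [12, Proposition 3.2].

We consider weights $w(h)=\sqrt{h/\Psi(1/h)}$, $0<h\le1$. The weight $h^\chi$ corresponds to $\Psi(x)=x^{2\chi-1}$.

**Assumption 3.2.**

- (W1) $\Psi:[1,\infty)\to[1,\infty)$ is continuous and nondecreasing, $\Psi(1)=1$, and $\Psi(x)/x$ is nonincreasing.
- (W2) $\Psi(x')/L(x')\le C\,\Psi(x)/L(x)$ for $1\le x'\le x$.
- (W3) Either $\Psi(x)/L(x)^2\to\infty$, or $\mathbb E|\zeta_0|^{-2a_0}<\infty$ for some $a_0>0$.

For $w(h)=h^\chi$ with $\chi\in(\frac12,1]$, this holds for every innovation law. In general $w(h)/\sqrt h$ is nondecreasing and $w(h)/h$ is nonincreasing. Define
$$\delta_n(m):=\sqrt{\Psi(n/m)/m}=\frac1{\sqrt n\,w(m/n)},$$
and let $m_n$ be the solution of $\delta_n(m_n)=1$. Then $m_n\to\infty$ and $m_n\le\sqrt n$. For $w(h)=h^\chi$ we have $m_n=n^{1-1/(2\chi)}$.

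### 3.1 The QMLE and its uniform rate

Let $c_0(\theta)=\alpha_0/\mathcal B_\theta(1)$ and $\sum_{k\ge1}c_k(\theta)z^k=\mathcal A_\theta(z)/\mathcal B_\theta(z)$. Put
$$\sigma_i^2(\theta)=c_0(\theta)+\sum_{k\ge1}c_k(\theta)X_{i-k}^2,\qquad \ell_i(\theta)=\frac{X_i^2}{\sigma_i^2(\theta)}+\log\sigma_i^2(\theta).$$
As in [12], the observable versions $\tilde\sigma_i^2$ and $\tilde\ell_i$ replace $X_j^2$ by $0$ for $j\le0$. The QMLE $\hat\theta_I$ is any measurable minimizer of $\sum_{i\in I}\tilde\ell_i$ over $\Theta$.

**Theorem 3.3 (Uniform rate).** Let Assumptions 3.1 and 3.2 hold. Then
$$\max_I\frac{|\hat\theta_I-\theta^*|}{\delta_n(|I|)}=O_p(1)$$
if and only if $\mu_4<\infty$ and $\max_{i\le n}\zeta_i^2=O_p(m_n)$.

### 3.2 Limiting distribution

Let $D_i=\nabla\log\sigma_i^2(\theta^*)$ and $J=\mathbb ED_0D_0'$, so that $\nabla\ell_i(\theta^*)=-D_i\eta_i$. Under Assumption 3.1 and $\mu_4<\infty$, the matrix $J$ is finite and nonsingular [6, proof of Theorem 2.2]. Put
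$$\Sigma=(\mu_4-1)J^{-1},\qquad \Lambda_I=\frac1{|I|}\sum_{i\in I}J^{-1}D_i\eta_i .$$

**Theorem 3.4 (Bahadur representation).** Let Assumption 3.1 hold, let $\mu_4<\infty$, and let $\chi\in(\frac12,1]$.

(i) We have
$$\max_I\,(|I|/n)^{2\chi}\,\big|\hat\theta_I-\theta^*-\Lambda_I\big|=O_p(n^{-1})$$
if and only if $\mathbb P(|\zeta_0|>t)=O(t^{-4\chi/(2\chi-1)})$. For $\chi=1$ this condition always holds. In particular, the remainder is $O_p(n^{-1})$ uniformly over $|I|\ge\kappa n$, for every $\kappa>0$.

(ii) Suppose that the support of $\zeta_0^2$ has at least three points. Fix $0<\tau_1<\tau_2\le1$ and let $I=\{\lfloor n\tau_1\rfloor+1,\dots,\lfloor n\tau_2\rfloor\}$. Then $n(\hat\theta_I-\theta^*-\Lambda_I)$ has a limit in distribution which is not identically zero.

For $\kappa\ge0$ let $R_\kappa=\{(\tau_1,\tau_2)\in[0,1]^2:\tau_1<\tau_2,\ \tau_2-\tau_1\ge\kappa\}$, and write $h=\tau_2-\tau_1$. Let $\hat\theta_{n,\tau_1,\tau_2}$ be the QMLE on $\{\lfloor n\tau_1\rfloor+1,\dots,\lfloor n\tau_2\rfloor\}$, or any point of $\Theta$ if this set is empty. With a standard $d$-dimensional Brownian motion $B$, define
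$$\mathbb G_n(\tau_1,\tau_2)=\sqrt n\,w(h)(\hat\theta_{n,\tau_1,\tau_2}-\theta^*),\qquad \mathbb G(\tau_1,\tau_2)=w(h)\,\Sigma^{1/2}\frac{B(\tau_2)-B(\tau_1)}{h}.$$

**Theorem 3.5 (Asymptotic distribution).** Let Assumptions 3.1 and 3.2 hold. Then $\mathbb G_n$ converges weakly in $\ell^\infty(R_0)^d$ to a tight limit if and only if
$$\mu_4<\infty,\qquad \Psi(x)/\log x\to\infty,\qquad \max_{i\le n}\zeta_i^2=o_p(m_n).\tag{3}$$
In that case the limit is $\mathbb G$.

Taking $w(h)=h$ and restricting to $R_\kappa$ gives Theorem 3.9 of [12], with $4+a$ moments replaced by four.

**Example 3.6 (Power weights).** For $w(h)=h$, condition (3) reduces to $\mu_4<\infty$. For $w(h)=h^\chi$ with $\frac12<\chi<1$, it is equivalent to
$$\mathbb P(|\zeta_0|>t)=o\big(t^{-4\chi/(2\chi-1)}\big).$$
Exponents $\chi\le\frac12$ are not possible on $R_0$, because $\mathbb G$ is then unbounded.

**Example 3.7 (Logarithmic weights).** Suppose that $\mathbb E|\zeta_0|^{-2a_0}<\infty$ for some $a_0>0$, as is the case if $\zeta_0$ has a bounded density. For $\Psi=L$ we have $m_n\asymp\log n$. Theorem 3.3 then shows that
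$$\max_I\sqrt{\frac{|I|}{\log(en/|I|)}}\;|\hat\theta_I-\theta^*|=O_p(1)$$
if and only if $\zeta_0$ is sub-Gaussian. For $\Psi(x)=(1+g^{-1}\log x)^g$ with $g>1$, condition (3) holds if and only if $\mathbb E\exp(t|\zeta_0|^{2/g})<\infty$ for all $t>0$.

**Remark 3.8 (Failure of linearization).** The function $\sigma_i^2(\theta)$ is homogeneous of degree one in $(\alpha_0,\dots,\alpha_r)$. Hence $\theta^\circ:=(\alpha_0^*,\dots,\alpha_r^*,0,\dots,0)'$ satisfies
$$D_i'\theta^\circ=1,\qquad (\theta^\circ)'J\Lambda_I=\frac1{|I|}\sum_{i\in I}\eta_i.\tag{4}$$
Windows of length one show that $\max_I\sqrt n(|I|/n)^\chi|\Lambda_I|\ge c\,n^{1/2-\chi}\max_{i\le n}|\eta_i|$. The right-hand side is $O_p(1)$ only if $\mathbb P(|\zeta_0|>t)=O(t^{-4/(2\chi-1)})$. For example, with $\chi=\frac34$ and standardized $t_7$ innovations, $\mathbb G_n$ converges to $\mathbb G$ although the supremum of its linear term tends to infinity. The reason is that compactness of $\Theta$ caps the effect of one large innovation on the estimator.

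### 3.3 Estimation of $\Sigma$

Let $\hat\theta_n=\hat\theta_{\{1,\dots,n\}}$ and $\hat D_i=\nabla\log\tilde\sigma_i^2(\hat\theta_n)$. We use the standard estimator
$$\hat\Sigma_n=\Big(\frac1n\sum_{i=1}^n\frac{X_i^4}{\tilde\sigma_i^4(\hat\theta_n)}-1\Big)\Big(\frac1n\sum_{i=1}^n\hat D_i\hat D_i'\Big)^{-1}.$$

**Corollary 3.9 (Limit of the test statistic).** Let Assumptions 3.1 and 3.2 and condition (3) hold, and let $H\in\mathbb R^d\setminus\{0\}$. Then
$$\max_I\frac{\sqrt n\,w(|I|/n)\,H'(\hat\theta_I-\hat\theta_n)}{(H'\hat\Sigma_nH)^{1/2}}\ \xrightarrow{d}\ \sup_{R_0}\,w(h)\frac{B^\circ(\tau_2)-B^\circ(\tau_1)}h .$$
If $H'\hat\theta_n$ is replaced by $H'\theta^*$, the bridge $B^\circ$ is replaced by a Brownian motion.

## 4 Conclusion

The null distribution of the supreme test can be obtained without a minimal window length. Given a finite fourth moment and a weight above Lévy's threshold, the exact requirement is that the largest squared innovation be small compared with $m_n$. We have not studied power against short alternatives, nor whether (W3) can be removed.

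## 5 Technical proofs and lemmata

Let $\bar\Theta$ be the convex hull of $\Theta$, and let $\rho\in(0,1)$ be as in Lemma 5.5. Write $\Delta_I=\hat\theta_I-\theta^*$ and
$$Z_i=\log\Big(e+\sum_{k\ge1}\rho^kX_{i-k}^2\Big),\qquad u_i(\theta)=\frac{\sigma_i^2}{\sigma_i^2(\theta)},\qquad \omega(u)=\min\{(u-1)^2,1\}.$$
Both $Z_i\ge1$ and $u_i(\theta)$ are $\mathcal F_{i-1}$-measurable, and $\mathbb Ee^{qZ_0}<\infty$ by (2). Put
$$Q_I(\theta):=\sum_{i\in I}\{\ell_i(\theta)-\ell_i(\theta^*)\}=\sum_{i\in I}\{\zeta_i^2(u_i(\theta)-1)-\log u_i(\theta)\}.$$
The lemmata in Sections 5.2 and 5.3 do not use the results of Section 5.1.

### 5.1 Proofs for the asymptotic theory

Define $M:(0,\infty)\to(0,\infty)$ by $M(x\Psi(x))=\Psi(x)$ for $x\ge1$, and $M(t)=\sqrt t$ for $t\le1$. Then $M(n)=m_n$. The function $M$ is continuous, nondecreasing and unbounded, and $M(t)/\sqrt t$ is nonincreasing and at most $1$. By (W2),
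$$M(t)\le C\,L(t)\,\Psi(x)/L(x)\qquad\text{for }1\le t\le x\Psi(x).\tag{5}$$

For $b>0$ let $\pi_b(t)=t\,\mathbb P(\zeta_0^2>bM(t))$ and $\pi_b^*=\limsup_{t\to\infty}\pi_b(t)$. By independence, $\max_{i\le n}\zeta_i^2$ is $O_p(m_n)$ if and only if $\pi_b^*\to0$ as $b\to\infty$. It is $o_p(m_n)$ if and only if $\pi_b^*=0$ for all $b$.

Set $\nu=1$ if the negative moment condition in (W3) holds, and $\nu=2$ otherwise. In both cases $L^\nu/\Psi$ is bounded.

**Proposition 5.1 (Short windows).** Let Assumptions 3.1 and 3.2 hold and let $\mu_4<\infty$. There are $c_*,C_*>0$, and for each $b$ with $\pi_b^*<1$ a number $\lambda_b>0$, with the following property. If $\varepsilon>0$ and $\kappa\in(0,\frac12]$ satisfy
$$b(\varepsilon^{-1}+\varepsilon^{-2})\le c_*,\qquad \kappa\varepsilon^2\le1,\qquad \sup_{x\ge1/\kappa}\frac{L(x)^\nu}{\varepsilon^2\Psi(x)}\le\lambda_b,\tag{6}$$
then
$$\limsup_{n\to\infty}\mathbb P\Big(\max_{|I|\le\kappa n}\frac{|\Delta_I|}{\delta_n(|I|)}>2\varepsilon\Big)\le C_*(\kappa+\pi_b^*).$$

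*Proof.* The constants $C,C_1,C_2$ below do not depend on $b,\varepsilon,\kappa$. We decrease $c_*$ and $\lambda_b\le1$ finitely many times.

**Step 1: a global event.** Put $b_i=bM(n/Z_i^2)$. Take $c_1,C_0$ from Lemma 5.2 and $\Gamma$ from Lemma 5.5. Let $\Omega_n$ be the event on which

- $\zeta_i^2\le b_i$ for all $i\le n$;
- the inequality of Lemma 5.2 holds;
- $\Gamma\le c_1\sqrt{C_0\log n}/64$.

Since $\zeta_i$ is independent of $Z_i$, the first requirement fails with probability at most $\mathbb E[Z_0^2\,\pi_b(n/Z_0^2)]$. The function $\pi_b$ is bounded, so Fatou's lemma gives $\limsup_n\mathbb P(\Omega_n^c)\le\pi_b^*\,\mathbb EZ_0^2$.

**Step 2: blocks and shells.** Let $m\le\kappa n$ be a power of two, $x=n/m$ and $\delta=\delta_n(m)$. Each window with $m\le|I|<2m$ lies in one of at most $2x$ blocks $S\subset\{1,\dots,n\}$ of at most $3m$ consecutive integers. For such a window, $\delta_n(|I|)\ge\delta/2$. So if $|\Delta_I|>2\varepsilon\delta_n(|I|)$, then for some integer $k\ge0$ the estimator lies in
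$$\Theta_k=\{\theta\in\Theta:a\le|\theta-\theta^*|\le2a\},\qquad a:=2^k\varepsilon\delta .$$

Put $y=2^kx\ge2$. We show that for large $n$ and all $m,S,k$,
$$\mathbb P\big(\Omega_n\cap\{\hat\theta_I\in\Theta_k\text{ for some }I\subset S\text{ with }|I|\ge m\}\big)\le Cy^{-2}.\tag{7}$$
Summing (7) over $k$, $S$ and $m$ gives the bound $C\sum_m m/n\le C\kappa$, and hence the proposition.

We may assume $a\le\operatorname{diam}\Theta$. Since $ma^2=4^k\varepsilon^2\Psi(x)$, condition (6) gives
$$1\le L(x)/\lambda_b\le ma^2\le y^2 .\tag{8}$$
If $m\le\sqrt n$, then $L(x)\ge\frac12\log n$, so (8) implies $m\ge C_0\log n$ for small $\lambda_b$. If $m>\sqrt n$, the same inequality holds for large $n$. In particular $ma\ge\sqrt m\ge\sqrt{C_0\log n}$.

**Step 3: discretization.** Let $E$ be the event on which
$$\max_{i\in S}aZ_i\le C_1\log y,\qquad \sum_{i\in S}(1+\zeta_i^2)Z_i^2\le y^2m,\qquad \max_{I\subset S}\Big|\sum_{i\in I}D_i\eta_i\Big|\le y\sqrt m .$$
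We have $\mathbb P(Z_0>z)\le Cz^{-2}e^{-qz/2}$ and $a\le\operatorname{diam}\Theta$. For large $C_1$, the first inequality therefore fails with probability at most $Cma^2y^{-4}\le Cy^{-2}$. Markov's and Doob's inequalities apply to the other two, so $\mathbb P(E^c)\le Cy^{-2}$.

On $E$, Lemma 5.5(ii) and $\sqrt m\le ma$ give a constant $C_2$ such that
$$|\nabla Q_I(\theta)|\le y^{C_2}ma,\qquad |Q_I(\theta)|\le2y^{C_2}ma^2\tag{9}$$
for all windows $I\subset S$ and all $\theta\in\bar\Theta$ with $|\theta-\theta^*|\le2a$. Choose a deterministic net $\mathcal G\subset\Theta_k$ with mesh $c_1ay^{-C_2}/32$ and at most $Cy^{dC_2}$ points.

Put $Y=c_1ma^2/16$, and suppose that $E$ and the event in (7) occur. Since $\hat\theta_I$ minimizes the observable criterion, $Q_I(\hat\theta_I)\le2a\Gamma\le Y/2$. By (9), some $\theta\in\mathcal G$ has $Q_I(\theta)\le Y$. Lemma 5.2 gives $\frac18\sum_{i\in I}\omega(u_i(\theta))\ge2Y$. Writing $u_i=u_i(\theta)$, we obtain
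$$\sum_{i\in I}\xi_i\ge Y,\qquad \xi_i:=\log u_i-\zeta_i^2(u_i-1)+\tfrac18\omega(u_i).\tag{10}$$

**Step 4: a one-step bound.** Let $K=(d+1)C_2+2$ and $\lambda=2K\log(y)/Y$. Since $\log y\le2^kL(x)$,
$$\lambda\le C\,\frac{2^{-k}L(x)}{\varepsilon^2\Psi(x)}\le C\lambda_b,\qquad \lambda\log y\le C\frac{L(x)^2}{\varepsilon^2\Psi(x)}.\tag{11}$$
We claim that for every $\theta\in\Theta_k$,
$$\mathbb E\big[e^{\lambda\xi_i}\mathbb 1\{\zeta_i^2\le b_i,\ aZ_i\le C_1\log y\}\,\big|\,\mathcal F_{i-1}\big]\le1.\tag{12}$$
Condition on $\mathcal F_{i-1}$, assume $aZ_i\le C_1\log y$, and write $u=u_i$. Lemma 5.5(i) gives $|\log u|\le CaZ_i$. The case $u=1$ is trivial.

*Case $u>1$.* It suffices to show
$$u^\lambda\,\mathbb Ee^{-\lambda(u-1)\zeta_0^2}\le e^{-\lambda\omega(u)/8}.\tag{13}$$
We use $\mathbb Ee^{-t\zeta_0^2}\le\exp(-t+\mu_4t^2/2)$ for $t\ge0$, and $u-1-\log u\ge(u-1)^2/(2u)$. If $u\le1/(2\mu_4\lambda)$, the logarithm of the left side of (13) is at most $-\lambda(u-1)^2/(4u)\le-\lambda\omega(u)/8$.

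Now let $u>1/(2\mu_4\lambda)$. For small $\lambda_b$ we have $u\ge2$, so $\lambda(u-1)\ge\lambda u/2\ge1/(4\mu_4)$. Define $c_2>0$ by $e^{-2c_2}=\mathbb Ee^{-\zeta_0^2/(4\mu_4)}$. If $\lambda\log u\le c_2$, the left side of (13) is at most $e^{-c_2}\le e^{-\lambda/8}$. For $\nu=2$ this is always the case, because $\lambda\log u\le C\lambda\log y\le C\lambda_b$ by (11) and (6).

For $\nu=1$ and $\lambda\log u>c_2$, we use $\mathbb Ee^{-t\zeta_0^2}\le Ct^{-a_0}$. For small $\lambda_b$, the left side of (13) is then at most
$$C\lambda^{-a_0}u^{-a_0/2}\le C\lambda^{-a_0}e^{-a_0c_2/(2\lambda)}\le e^{-\lambda/8}.$$

*Case $u<1$.* Put $v=\lambda(1-u)$. Since $u-1-\log u\ge(1-u)^2/2$, we have $\lambda\xi_i\le v\eta_i-3v^2/(8\lambda)$. The polynomial $1+t+t^2$ is positive and dominates $e^t$ for $t\le1$. Splitting according to the size of $v\zeta_i^2$ gives
$$\mathbb E[e^{v\eta_i}\mathbb 1\{\zeta_i^2\le b_i\}\mid\mathcal F_{i-1}]\le1+\mu_4v^2+\sum_{1\le j<vb_i}e^{j+1}\,\mathbb P(\zeta_0^2>j/v).\tag{14}$$

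Choose $t_j$ with $bM(t_j)=j/v$. As $j/v\ge1/\lambda$, a small $\lambda_b$ ensures that $t_j\ge1$ and $\pi_b(t_j)\le1$. Let $t_0=x\Psi(x)=n\delta^2$ and $\bar t_j=\min(t_j,t_0)$. We show that every $j$ in the sum satisfies
$$j\le L(\bar t_j)/8.\tag{15}$$
If $t_j\le t_0$, then (11) and (5) give $j\le\lambda bM(t_j)\le Cb\varepsilon^{-2}L(t_j)$. For $t_j>t_0$, note that
$$1-u\le\max(1,C2^k\varepsilon)\min(1,\delta Z_i),\qquad \min(1,\delta Z_i)\,M(n/Z_i^2)\le M(n\delta^2)=\Psi(x).$$
The second inequality follows from the monotonicity of $M$ if $\delta Z_i\ge1$, and from that of $M(t)/\sqrt t$ otherwise. With (11) we get $j<vb_i\le Cb(\varepsilon^{-1}+\varepsilon^{-2})L(t_0)$. So (15) holds for small $c_*$.

By (15), $e^{2j}\le(e\bar t_j)^{1/4}$. Also $M(t_j)^2/t_j\le M(\bar t_j)^2/\bar t_j\le M(\bar t_j)/\sqrt{\bar t_j}$. Using (5), the $j$th term in (14) is at most
$$\frac{e^{j+1}}{t_j}=e^{j+1}\frac{v^2b^2}{j^2}\,\frac{M(t_j)^2}{t_j}\le Ce^{-j}v^2b^2\,\frac{M(\bar t_j)}{\bar t_j^{1/4}}\le Ce^{-j}v^2b^2\,\frac{\Psi(x)}{L(x)}.$$
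By (11), the right side of (14) is therefore at most $1+(v^2/\lambda)(C\lambda_b+Cb^2\varepsilon^{-2})$. For small $\lambda_b$ and $c_*$ this is at most $\exp(3v^2/(8\lambda))$, which proves (12).

**Step 5: both endpoints of the window.** Fix $\theta\in\mathcal G$ and put $N_j=\sum_{i\in S,\,i\le j}\xi_i$ for $\min S-1\le j\le\max S$. For integers $l\ge0$, let $T_l$ be the first $j$ with $N_j\le-lY/2$.

Suppose that (10) holds with $I=\{j_1+1,\dots,j_2\}$. Let $l\ge0$ be the smallest integer with $N_{j_1}>-(l+1)Y/2$. Then $T_l\le j_1$ and $N_{j_2}-N_{T_l}\ge Y/2$. On $E$, (9) gives $\min_jN_j\ge-2y^{C_2}ma^2$, so $l\le Cy^{C_2}$.

The products of the variables inside (12), started after the stopping time $T_l$, form a nonnegative supermartingale. On $\Omega_n\cap E$ all the indicators equal one. By the maximal inequality,
$$\mathbb P\big(\Omega_n\cap E\cap\{N_j-N_{T_l}\ge Y/2\text{ for some }j>T_l\}\big)\le e^{-\lambda Y/2}=y^{-K}.$$
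Summing over $l$ and $\theta\in\mathcal G$ gives $Cy^{(d+1)C_2-K}=Cy^{-2}$. Together with $\mathbb P(E^c)\le Cy^{-2}$, this proves (7). ∎

**Proof of Theorem 3.3.** *Sufficiency.* Choose $b$ so large that $\pi_b^*$ is small, then $\varepsilon$ large, and then $\kappa$ small. In this way (6) holds and $C_*(\kappa+\pi_b^*)$ is as small as we wish. Apply Proposition 5.1 with sample size $N=\lceil n/\kappa\rceil$. Every window in $\{1,\dots,n\}$ has $|I|\le\kappa N$, and $\delta_N(|I|)\le\sqrt{N/n}\,\delta_n(|I|)$ by (W1). The assertion follows.

*Necessity.* For $I=\{1,\dots,n\}$ we have $\Delta_I=O_p(n^{-1/2})$, so $\hat\theta_I$ is an interior minimizer with probability tending to one. By Lemma 5.5(ii), $\sup_{|\theta-\theta^*|\le\iota}|\nabla^2\ell_0(\theta)|$ is integrable for small $\iota$. The likelihood equation then gives
$$\Big|\sum_{i\le n}D_i\eta_i\Big|\le\Gamma+|\Delta_I|\,O_p(n)=O_p(\sqrt n).$$
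By (4), $n^{-1/2}\sum_{i\le n}\eta_i$ is tight. So the characteristic function $\varphi$ of $\eta_0$ satisfies $|\varphi(t/\sqrt n)|^{2n}\ge\frac12$ for some $t>0$ and all $n$. Hence $n\,\mathbb E[1-\cos(t(\eta_1-\eta_2)/\sqrt n)]\le\log2$, and Fatou's lemma yields $\mu_4<\infty$.

For $K\ge1$ let $l_n=\lceil Km_n\rceil$, so that $\delta_n(l_n)\le K^{-1/2}$. Take $\iota$ from Lemma 5.3. By hypothesis, $\limsup_n\mathbb P(\max_{|I|=l_n}|\Delta_I|\ge\iota)\to0$ as $K\to\infty$. By that lemma, $\limsup_n n\mathbb P(\zeta_0^2>2l_n)\to0$ as $K\to\infty$. This means $\max_{i\le n}\zeta_i^2=O_p(m_n)$. ∎

**Proof of Theorem 3.4.** (i) Let $\Psi(x)=x^{2\chi-1}$ and $\delta_I=\delta_n(|I|)=(m_n/|I|)^\chi$. The tail condition is equivalent to $\max_{i\le n}\zeta_i^2=O_p(m_n)$. The representation states that $|\Delta_I-\Lambda_I|\le O_p(1)\delta_I^2$. Here and below, $O_p(1)$ does not depend on $I$.

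Suppose the representation holds. Since $\Theta$ is bounded, $\max_{|I|=\lceil m_n\rceil}|\Lambda_I|=O_p(1)$. Then (4) gives $\max_{i\le n}\zeta_i^2=O_p(m_n)$.

Conversely, assume the tail condition. If $|I|\le m_n$, Lemma 5.4 gives
$$|\Delta_I-\Lambda_I|\le C+O_p(1)\,m_n/|I|\le O_p(1)\delta_I^2 ,$$
because $2\chi>1$. If $|I|>m_n$, Theorem 3.3 and Lemma 5.4 give $|\Delta_I|+|\Lambda_I|\le O_p(1)\delta_I$.

Take $k$ as in Lemma 5.4 and put $U_i=e^{qZ_i/(2k)}$. By Lemma 5.5(ii), there is $\iota>0$ such that the $\iota$-ball around $\theta^*$ lies in $\Theta$ and $|\nabla^3\ell_i|\le C(2+\eta_i)U_i$ on this ball. If $|\Delta_I|\ge\iota$, then
$$|\Delta_I-\Lambda_I|\le O_p(1)\,\delta_I\,|\Delta_I|/\iota\le O_p(1)\delta_I^2 .$$
If $|\Delta_I|<\iota$, we expand the likelihood equation. With $T_I=|I|^{-1}\sum_{i\in I}\nabla^2\ell_i(\theta^*)-J$,
$$|J(\Delta_I-\Lambda_I)|\le|T_I||\Delta_I|+\frac{C|\Delta_I|^2}{|I|}\sum_{i\in I}(2+\eta_i)U_i+\frac\Gamma{|I|}.$$
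Direct differentiation gives
$$\nabla^2\ell_i(\theta^*)=D_iD_i'+\eta_iE_i,\qquad E_i:=D_iD_i'-\nabla^2\log\sigma_i^2(\theta^*),\tag{16}$$
and $|E_i|\le CZ_i^2$. By Lemma 5.4, $|T_I|\le O_p(1)\delta_I$ and the average of $(2+\eta_i)U_i$ is $O_p(1)$. Finally, $1/|I|\le\delta_I^2$. This proves (i).

(ii) Choose three disjoint bounded intervals $K_1<K_2<K_3$ with $p_j=\mathbb P(\zeta_0^2\in K_j)>0$. There is $t\in(0,1)$ such that
$$f=t\,\mathbb 1_{K_1}/p_1-\mathbb 1_{K_2}/p_2+(1-t)\,\mathbb 1_{K_3}/p_3$$
satisfies $\mathbb Ef(\zeta_0^2)=\mathbb E\eta_0f(\zeta_0^2)=0$. For bounded convex $\psi$ on $[0,\infty)$ we have $\mathbb E f(\zeta_0^2)\psi(\zeta_0^2)\ge0$, with strict inequality if $\psi$ is strictly convex. To see this, take the intervals at positive distance from each other and subtract from $\psi$ its chord through two points separating them.

Hannan's central limit theorem [7] states that centered stationary functions of $(\zeta_i,\zeta_{i-1},\dots)$ whose martingale projections have summable $L^2$ norms are asymptotically normal, with the long-run covariance. By (16) and (17) below, it gives
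$$\sqrt{|I|}\,\Big(\Lambda_I,\ T_I,\ \frac1{|I|}\sum_{i\in I}f(\zeta_i^2)\Big)\xrightarrow{d}(\Lambda,T,F),$$
where the limit is centered Gaussian and $\operatorname{Cov}(\Lambda,F)=0$.

Since $\tau_1>0$, the initial values enter the likelihood equation only through a tail of the series $\Gamma$, which tends to zero. A second-order expansion and the uniform ergodic theorem for $\nabla^3\ell_i$ yield
$$|I|\,J(\Delta_I-\Lambda_I)\xrightarrow{d}-T\Lambda-\tfrac12\,\mathbb E\nabla^3\ell_0(\theta^*)[\Lambda,\Lambda].$$
Suppose this limit vanishes almost surely. The matrix $T-\mathbb E[T\mid\Lambda]$ is centered and independent of the nondegenerate vector $\Lambda$. Conditioning on $\Lambda$ shows that this matrix must be zero. Thus $T$ is linear in $\Lambda$, and $\operatorname{Cov}(T,F)=0$.

On the other hand, $\eta_iE_i$ is uncorrelated with every $f(\zeta_j^2)$. By (4), the first coordinate of $D_iD_i'\theta^\circ$ is $1/(\mathcal B_{\theta^*}(1)\sigma_i^2)$. Hence
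$$\operatorname{Cov}\big((T\theta^\circ)_1,F\big)=\frac1{\mathcal B_{\theta^*}(1)}\sum_{j\ge1}\mathbb E\frac{f(\zeta_0^2)}{\sigma_j^2}.$$
Given the other innovations, $\sigma_j^2$ is a positive nondecreasing affine function of $\zeta_0^2$, with positive slope for $j=1$. So every term is nonnegative and the first is positive. This is a contradiction. ∎

**Proof of Theorem 3.5.** Suppose $\mu_4<\infty$. The sequence $J^{-1}D_i\eta_i$ is a stationary ergodic martingale difference sequence with covariance $\Sigma$, so it satisfies the invariance principle. With Theorem 3.4(i) for $\chi=1$, we get $\mathbb G_n\xrightarrow{d}\mathbb G$ in $\ell^\infty(R_\kappa)^d$ for each $\kappa>0$. It remains to study the condition
$$\lim_{\kappa\to0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{h\le\kappa}|\mathbb G_n|>\varepsilon\Big)=0\quad\text{for all }\varepsilon>0.\tag{$*$}$$

*Sufficiency.* Under (3), $\pi_b^*=0$ for all $b$, and $L(x)^\nu/\Psi(x)\to0$. Given $\varepsilon$, condition (6) therefore holds for a small $b$ and all small $\kappa$. A pair $(\tau_1,\tau_2)$ with nonempty window $I$ has $|I|\le nh+1$ and $w(h)\le2w(|I|/n)$. A pair with empty window has $h<1/n$, so $|\mathbb G_n|\le C\Psi(n)^{-1/2}$ there. Thus Proposition 5.1 gives $(*)$. Lévy's modulus of continuity gives $\sup_{h\le\kappa}|\mathbb G|\to0$ almost surely as $\kappa\to0$. Convergence on $R_0$ follows, and $\mathbb G$ is tight.

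*Necessity.* Weak convergence implies $\sup_{R_0}|\mathbb G_n|=O_p(1)$, so $\mu_4<\infty$ by Theorem 3.3. The limit therefore has the finite-dimensional distributions of $\mathbb G$. Weak convergence to a tight Gaussian process implies asymptotic equicontinuity in the standard deviation semimetric [13, Theorem 18.14 and Lemma 18.15]. Since $\mathbb E|\mathbb G(\tau_1,\tau_2)|^2=\operatorname{tr}(\Sigma)/\Psi(1/h)\to0$ as $h\to0$, we obtain $(*)$.

The vectors $\mathbb G(\frac{j-1}N,\frac jN)$, $j\le N$, are independent and normal with covariance $\Sigma/\Psi(N)$. By $(*)$, their largest norm tends to zero in probability. This forces $\Psi(N)/\log N\to\infty$.

Finally, let $b\in(0,1]$ and $l_n=\lceil bm_n\rceil$. Then $l_n/n\to0$ and $\delta_n(l_n)\le1/b$, so $(*)$ gives $\max_{|I|=l_n}|\Delta_I|=o_p(1)$. Lemma 5.3 yields $n\mathbb P(\zeta_0^2>2l_n)\to0$. As $b$ is arbitrary, $\max_{i\le n}\zeta_i^2=o_p(m_n)$. ∎

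**Proof of Corollary 3.9.** Near $\theta^*$, the stationary versions of the summands in $\hat\Sigma_n$ have the integrable envelopes $\zeta_i^4e^{qZ_i}$ and $CZ_i^2$, by Lemma 5.5(i). The errors due to the initial values are almost surely summable, as in Lemma 5.5(iii). The uniform ergodic theorem gives $\hat\Sigma_n\to\Sigma$ in probability.

Next, $\sqrt n\,w(h)(\hat\theta_{n,\tau_1,\tau_2}-\hat\theta_n)=\mathbb G_n(\tau_1,\tau_2)-w(h)\mathbb G_n(0,1)$, and $\mathbb G$ has uniformly continuous paths. Apply Theorem 3.5 and the extended continuous mapping theorem to the maximum over the grid of mesh $1/n$. ∎

### 5.2 Technical lemmata

Assumption 3.1 is in force from here on.

**Lemma 5.2 (Information in short windows).** Let $\mu_4<\infty$. There are $c_1,C_0>0$ such that, with probability tending to one,
$$\sum_{i\in I}\omega(u_i(\theta))\ge c_1|I|\,|\theta-\theta^*|^2\quad\text{for all }\theta\in\Theta\text{ and all windows with }|I|\ge C_0\log n.$$

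*Proof.* We first show that for Lipschitz $F$ with $|F|\le1$ and for $\epsilon>0$,
$$\mathbb P\Big(\Big|\frac1m\sum_{i=1}^mF(P_i)-\mathbb EF(P_0)\Big|>4\epsilon\Big)\le Ce^{-cm},\tag{$**$}$$
with constants depending on $F$ and $\epsilon$. We use a drift argument of the kind found in [10].

Write $P_{i+l}=A_{i+l}\cdots A_{i+1}P_i+P_{i,l}$. Here $P_{i,l}$ is a function of $\zeta_{i+1},\dots,\zeta_{i+l}$, and $0\le P_{i,l}\le P_{i+l}$ componentwise. Put $\mu=\mathbb E|P_0|^q$. Since $F$ is $q$-Hölder, (2) gives
$$\mathbb E[|P_{i+l}|^q\mid\mathcal F_i]\le C\rho_0^l|P_i|^q+\mu,\qquad \big|\mathbb E[F(P_{i+l})\mid\mathcal F_i]-\mathbb EF(P_0)\big|\le C\rho_0^l(|P_i|^q+\mu).$$
Let $R=8\mu/\epsilon$, and fix $l$ with $C\rho_0^l\le\frac12$ and $C\rho_0^l(R+\mu)\le\epsilon$. Then $V_j=1+|P_{jl}|^q/R$ satisfies
$$\mathbb E[V_{j+1}\mid\mathcal F_{jl}]\le\tfrac12(1+V_j)+\tfrac\epsilon8\le V_j\exp\big(\tfrac\epsilon8-\tfrac14\mathbb 1\{V_j>2\}\big).$$
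Let $N_k=\#\{0\le j<k:V_j>2\}$. It follows that $V_k\exp(N_k/4-k\epsilon/8)$ is a supermartingale, so $\mathbb P(N_k>\epsilon k)\le Ce^{-\epsilon k/8}$.

The sum $\sum_{j=1}^k\{F(P_{jl})-\mathbb EF(P_0)\}$ differs by at most $\epsilon k+2N_k$ from a martingale with increments bounded by $2$. Azuma's inequality, applied to each residue class modulo $l$, proves $(**)$.

Now let $W_i=(1,P_{i-1}')'$. The matrix $\mathbb E[W_0W_0'\min\{1,(R'-|W_0|)_+\}]$ is positive definite for some $R'$. Otherwise the kernels, which decrease in $R'$, would share a vector $z\ne0$, and $z'W_i=0$ almost surely for all $i$. But $\nabla\sigma_i^2(\theta^*)$ is a linear combination of $W_i,W_{i-1},\dots$ with scalar coefficients, so $J$ would be singular.

Apply $(**)$ to the entries of this matrix and take a union bound over at most $n^2$ windows. For large $C_0$, with probability tending to one,
$$\sum_{i\in I,\ i-s\in I}(z'W_i)^2\,\mathbb 1\{|W_i|\le R'\}\ge c\,|I|\,|z|^2\qquad\text{for all }z\in\mathbb R^d\text{ and }|I|\ge C_0\log n .$$

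The volatility recursion gives
$$(\theta-\theta^*)'W_i=\sigma_i^2(\theta)-\sigma_i^2-\sum_{j=1}^s\beta_j\{\sigma_{i-j}^2(\theta)-\sigma_{i-j}^2\}.$$
On $\{|W_i|\le R'\}$ the variables $\sigma_i^2,\dots,\sigma_{i-s}^2$ are bounded, and there
$$\{(\theta-\theta^*)'W_i\}^2\le C\sum_{j=0}^s\omega(u_{i-j}(\theta)).$$
Indeed, if all $|u_{i-j}-1|\le\frac12$, then $|\sigma_{i-j}^2(\theta)-\sigma_{i-j}^2|\le2\sigma_{i-j}^2|u_{i-j}-1|$. If not, the sum on the right is at least $\frac14$ and the left side is bounded. Summing over $i$ completes the proof. ∎

**Lemma 5.3 (Effect of one large innovation).** There is $\iota>0$ such that for all integer sequences $1\le l_n\le n$,
$$\mathbb P\Big(\max_{|I|=l_n}|\Delta_I|\ge\iota\Big)\ge1-\exp\Big(-\frac n2\,\mathbb P(\zeta_0^2>2l_n)\Big)-o(1).$$

*Proof.* Choose $z$ with $\mathbb P(Z_0\le z)>\frac12$. By Lemma 5.5(i), there is $\iota>0$ such that the $\iota$-ball around $\theta^*$ lies in $\Theta$, and $u_i\ge\frac12$ on this ball whenever $Z_i\le z$.

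If $|\Delta_I|<\iota$, the derivative of the criterion along a common rescaling of $\alpha_0,\dots,\alpha_r$ vanishes at $\hat\theta_I$. This is the familiar identity $\sum_{i\in I}X_i^2/\tilde\sigma_i^2(\hat\theta_I)=|I|$. Since $\tilde\sigma_i^2(\theta)\le\sigma_i^2(\theta)$, it implies $\zeta_i^2\le2|I|$ for every $i\in I$ with $Z_i\le z$.

Because $Z_i$ is predictable, the innovations at the successive times with $Z_i\le z$ are i.i.d. with the law of $\zeta_0$. By the ergodic theorem, at least $n/2$ of these times lie in $\{1,\dots,n\}$ with probability tending to one. The bound follows. ∎

**Lemma 5.4 (Weighted sums).** Let $w(h)=h^\chi$ with $\chi\in(\frac12,1]$, let $p=2\chi/(2\chi-1)$, and fix $k>2/(2\chi-1)$. Suppose that $\mu_4<\infty$ and $\mathbb P(\zeta_0^2>t)=O(t^{-p})$. Let $V_i$ be of one of the following forms:

(a) $V_i=U_i\eta_i$, where $U_i$ is a fixed function of $(\zeta_{i-1},\zeta_{i-2},\dots)$ with $\|U_0\|_k<\infty$;

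(b) $V_i=U_i-\mathbb EU_i$, where $U_i$ is $e^{qZ_i/(2k)}$ or an entry of $D_iD_i'$.

Then, with $\bar m=\max(|I|,m_n)$,
$$\max_I\frac{|\sum_{i\in I}V_i|}{\bar m\,\delta_n(\bar m)}=O_p(1).$$

*Proof.* In case (b) we use the coupling of Wu [14]. A star indicates that $\zeta_0$ is replaced by an independent copy. By (2), the variable $\Xi_i=\sum_{j\ge1}\rho^j|X_{i-j}^2-X_{i-j}^{*2}|$ has a geometrically decaying $q$th moment. The bounds (18) give $|D_i-D_i^*|\le C(1+|D_i|)\Xi_i$. For both choices of $U_i$ we therefore have $|U_i-U_i^*|\le C(Z_i+Z_i^*)^2\Xi_i$.

By the Cauchy–Schwarz inequality, $\mathbb E|U_i-U_i^*|^{q/2}$ decays geometrically. Since $\|U_0\|_{2k}<\infty$, interpolation gives
$$\big\|\mathbb E[U_i\mid\mathcal F_0]-\mathbb E[U_i\mid\mathcal F_{-1}]\big\|_k\le\|U_i-U_i^*\|_k\le Ce^{-ci}.\tag{17}$$
Decompose $V_i$ into its martingale projections and apply the inequalities of Doob and Burkholder at each lag. This yields $\|\max_{j\le m}|\sum_{i\le j}V_i|\|_k\le C\sqrt m$.

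If $\chi=1$, then $\bar m\delta_n(\bar m)=\sqrt n$. The last bound settles (b), and Doob's inequality settles (a).

Let $\chi<1$, so that $2<p<k$ and $m_n^p=n$. In case (a), replace $\eta_i$ by $\min(\zeta_i^2,b)-1$, where $b=Km_n$ and $K\ge1$. This alters one of the first $n$ terms with probability at most $CK^{-p}$. It thus suffices to treat the truncated variables for fixed $K$.

The truncated innovation has $k$th absolute moment at most $Cb^{k-p}$. Its mean is at most $Cb^{1-p}\le Cn^{-1/2}$ in absolute value. The Rosenthal inequality for martingales gives, for $m\le4n$,
$$\mathbb E\max_{j\le m}\Big|\sum_{i\le j}V_i\Big|^k\le C_K\,(m^{k/2}+m\,m_n^{k-p}).$$
This bound also holds in case (b).

Let $m$ run through the numbers $2^j\lceil m_n\rceil\le2n$. Each window satisfies $|I|\le m\le2\bar m$ for some such $m$, and it lies in one of at most $3n/m$ blocks of length $2m$. The $k$th moment of the maximum in the lemma is therefore at most
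$$C_K\sum_m\frac nm\cdot\frac{m^{k/2}+m\,m_n^{k-p}}{(m\delta_n(m))^k}=C_K\sum_m\Big\{\Big(\frac mn\Big)^{k(\chi-1/2)-1}+\Big(\frac{m_n}m\Big)^{k(1-\chi)}\Big\}=O(1).\qquad∎$$

### 5.3 Analytical properties of the likelihood

The next lemma is a logarithmic version of the derivative bounds in [1], [6] and [12].

**Lemma 5.5.** There are $\rho\in(0,1)$ and $\iota_0>0$ such that the following hold.

(i) For $|\theta-\theta^*|\le\iota_0$ and $l=1,2,3$, we have $|\nabla^l\log\sigma_i^2(\theta)|\le CZ_i^l$. For all $\theta\in\bar\Theta$, we have $|\log u_i(\theta)|\le C|\theta-\theta^*|Z_i$.

(ii) For $\theta\in\bar\Theta$ and $l=1,2,3$, we have $|\nabla^l\ell_i(\theta)|\le C(1+\zeta_i^2)Z_i^l\exp(C|\theta-\theta^*|Z_i)$.

(iii) $\Gamma:=\sum_{i\ge1}\sup_{\theta\in\bar\Theta}|\nabla\tilde\ell_i(\theta)-\nabla\ell_i(\theta)|$ is almost surely finite.

*Proof.* On $\bar\Theta$, the sum $\sum_j\beta_j$ is bounded away from one. So there is $\rho\in(0,1)$ such that $|\mathcal B_\theta(z)|\ge c$ for $|z|\le\rho^{-2}$. Cauchy's estimates give, for $\theta\in\bar\Theta$ and $0\le l\le3$,
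$$|\nabla^lc_k(\theta)|\le C\rho^{2k},\qquad |\nabla^l\sigma_i^2(\theta)|\le Ce^{Z_i},\qquad \sigma_i^2(\theta)\ge\tilde\sigma_i^2(\theta)\ge c.\tag{18}$$

(i) For $k\ge1$, $c_k$ is a polynomial in $\theta$ of degree at most $k$ with nonnegative coefficients. On a small ball around $\theta^*$ all coordinates are bounded away from zero, so $|\nabla^lc_k|\le Ck^lc_k$ there. Splitting the series at $K=Z_i/\log(1/\rho)$ gives
$$|\nabla^l\sigma_i^2(\theta)|\le C+CK^l\sigma_i^2(\theta)+C\rho^Ke^{Z_i}\le CZ_i^l\,\sigma_i^2(\theta).$$
This proves the first bound. The second follows on the ball by the mean value theorem. Outside the ball it follows from $|\log u_i|\le CZ_i$, a consequence of (18).

(ii) On the ball, differentiate $\ell_i=\zeta_i^2u_i+\log\sigma_i^2(\theta)$ and use (i). Outside the ball, (18) gives $|\nabla^l\ell_i|\le C(1+\zeta_i^2)e^{CZ_i}$, and $|\theta-\theta^*|\ge\iota_0$.

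(iii) By (18), $|\nabla^l(\sigma_i^2-\tilde\sigma_i^2)(\theta)|\le C\rho^ie^{Z_i}$. The $i$th term of $\Gamma$ is thus at most $C\rho^i(1+\zeta_i^2)e^{3Z_i}$. These bounds have summable moments of order $q/3$. ∎
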